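\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\begin{center}
{\LARGE {\bf A short proof of the MDR-EFE\\
\vskip0.3cm
consistency criterion for stratified samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

A.Bulinski and A.Kozhevin found a necessary and sufficient condition
under which the cross-validation estimate of prediction error, computed
from a stratified sample, is strongly consistent. We prove their theorem
in full by a counting argument. The only probabilistic tool is Borel's
strong law of large numbers for the original observations. Neither the
joint law of the selected observations nor a limit theorem for arrays is
needed, and the same proof covers stationary ergodic data.

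\vskip0.3cm
\noindent Keywords: MDR method; Prediction error; Cross-validation;
Stratified sample; Strong consistency.

\section{Introduction}

The {\it multifactor dimensionality reduction} (MDR) method of M.Ritchie
et al.\ \cite{Ritchie} looks for a small group of factors responsible
for a binary trait. Its version based on {\it error function estimation}
(MDR-EFE) ranks groups of factors by their estimated prediction errors,
so one has to know when these estimates converge to the true values. For
i.i.d.\ observations a criterion was obtained by A.Bulinski
\cite{Bulin}. Later work treats asymptotic normality \cite{B}, nonbinary
responses \cite{BulRak} and forward selection \cite{B24}. In \cite{BK}
A.Bulinski and A.Kozhevin carried the criterion over to stratified
samples, in which the numbers of cases and controls are prescribed. The
aim of this note is to give a simpler proof of that result, Theorem~1 of
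\cite{BK}.

We mostly keep the notation of \cite{BK}. The vector of factors
$X=(X_1,\ldots,X_n)$ has a finite range $\mathbb{X}$, and the response
$Y$ takes the two values $-1$ and $1$, each with positive probability.
Unless stated otherwise, $x$ runs over $\mathbb{X}$ and $y$ over
$\{-1,1\}$. The symbols $\ind$, $\sharp$ and $[\cdot]$ denote indicator,
cardinality and integer part. Given a {\it penalty function}
$\psi\colon\{-1,1\}\to\mathbb{R}_+$, the error of a predictor
$f\colon\mathbb{X}\to\{-1,1\}$ is
$$
Err(f):=\e|Y-f(X)|\psi(Y).
$$
We also put
$$
J(x,y):=\psi(y)\p(X=x,Y=y),\qquad L(x):=J(x,1)-J(x,-1).
$$

The problem has three apparent difficulties. The observations are
selected at random times, the cross-validation folds move as the sample
grows, and the predictors depend on the data. The proof in \cite{BK}
meets them in turn. It shows that the observations selected for a
stratum are i.i.d., reduces the folds to triangular arrays in order to
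apply a strong law for arrays, and then compares the data-dependent
predictors with a fixed one on three separate parts of $\mathbb{X}$.
This is the only proof of the stratified criterion known to us. Our
comparisons refer to the arXiv text; we have not compared it with the
journal version.

None of these steps is needed. A frequency within a stratum is a ratio
of two ordinary frequencies. A count within a fold is a difference of
two cumulative counts. Finally, the estimate is an affine function of
the predictors' values, and its coefficients converge however the
predictors were chosen. These devices are classical. The first is the
frequency interpretation of conditional probability \cite{Mises}, and
the second is folklore. The third combines uniform convergence over a
finite class with the usual formula for the difference of two
classification risks, cf.\ \cite{DGL}, Chapters~2 and~8. Our
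contribution is to observe that together they prove the whole criterion.

Section~2 establishes convergence of frequencies within the folds.
Section~3 contains the criterion and its proof, followed by two remarks
and an example.

\section{Auxiliary result}

Let $(X^1,Y^1),(X^2,Y^2),\ldots$ be independent copies of $(X,Y)$.
Borel's strong law states that, for independent events of common
probability $p$, the proportion of the first $t$ events that occur tends
to $p$ a.s. Hence, with probability one, for all $x$ and $y$,
\begin{equation}\label{borel}
\begin{aligned}
t^{-1}\,\sharp\{j\leqslant t\colon X^j=x,\,Y^j=y\}&\to\p(X=x,Y=y),\\
t^{-1}\,\sharp\{j\leqslant t\colon Y^j=y\}&\to\p(Y=y)>0,
\end{aligned}
\qquad t\to\infty.
\end{equation}
In particular, $Y^j=y$ for infinitely many $j$. List these indices as
$j_y^1<j_y^2<\ldots$.

Fix $K\in\mathbb{N}$. For $m\geqslant K$ we cut the first $m$ indices of
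the list into $K$ consecutive folds
$$
S_k^y(m):=\{j_y^i\colon u_{k-1}<i\leqslant u_k\},\qquad k=1,\ldots,K,
$$
where $u_k:=k[m/K]$ for $0\leqslant k<K$ and $u_K:=m$. The frequency of
a point $x$ in a fold is
$$
\nu_k^y(x,m):=\frac{\sharp\{j\in S_k^y(m)\colon X^j=x\}}{\sharp S_k^y(m)}.
$$

\begin{Lemma}\label{freq}
For all $x$, $y$ and $k=1,\ldots,K$,
$$
\nu_k^y(x,m)\to\p(X=x|Y=y)\;\;\text{a.s.},\;\;m\to\infty.
$$
\end{Lemma}

{\it Proof}. Fix an outcome for which \eqref{borel} holds. Put
$q:=\p(X=x|Y=y)$ and
$T(r):=\sharp\{1\leqslant i\leqslant r\colon X^{j_y^i}=x\}$. At the time
$t=j_y^r\geqslant r$ the two counts in \eqref{borel} equal $T(r)$ and
$r$. Dividing the first relation by the second, we get $T(r)/r\to q$ as
$r\to\infty$.

Now let $m\to\infty$. For $k\geqslant1$ we have $u_k\to\infty$ and
$u_k\leqslant m$, so $T(u_k)=qu_k+o(m)$. This also holds for $k=0$,
because $u_0=T(0)=0$. Since $u_k-u_{k-1}\geqslant[m/K]$,
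$$
\nu_k^y(x,m)=\frac{T(u_k)-T(u_{k-1})}{u_k-u_{k-1}}
=q+\frac{o(m)}{u_k-u_{k-1}}\to q.\quad\square
$$

\section{The main result and discussion}

Take $a\in(0,1)$ and set $N_1:=\max\{[aN],1\}$, $N_{-1}:=N-N_1$. Both
numbers tend to infinity with $N$, and we consider only $N$ for which
both are at least $K$. The {\it stratified sample} $\zeta_N$ consists of
the observations with indices $j_y^i$, where $i\leqslant N_y$ and
$y\in\{-1,1\}$. Removing those with indices in
$S_k(N):=S_k^1(N_1)\cup S_k^{-1}(N_{-1})$ leaves the $k$th training
sample $\zeta_N(\overline{S_k(N)})$.

Let $\widehat{\p}_N=(\widehat{\p}_N^{-1},\widehat{\p}_N^{1})$ be an
estimate of the law of $Y$. A {\it prediction algorithm} $f_{PA}$ with
values in $\{-1,1\}$ and an estimate $\widehat{\psi}$ of the penalty are
computed from $\widehat{\p}_N$ and a training sample. We abbreviate
\begin{align*}
f_{N,k}(x)&:=f_{PA}(x,\zeta_N(\overline{S_k(N)}),\widehat{\p}_N),\\
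\widehat{\psi}_{N,k}(y)&:=
\widehat{\psi}(y,\zeta_N(\overline{S_k(N)}),\widehat{\p}_N).
\end{align*}
The standing assumptions of \cite{BK} are that, for each $y$ and
$k=1,\ldots,K$,
\begin{equation}\label{cons}
\widehat{\p}_N^y\to\p(Y=y),\quad
\widehat{\psi}_{N,k}(y)\to\psi(y)\;\;\text{a.s.},\;\;N\to\infty.
\end{equation}
The cross-validation estimate
$\widehat{Err}_K=\widehat{Err}_K(f_{PA},\zeta_N,\widehat{\p}_N)$ is
\begin{equation}\label{est}
\widehat{Err}_K:=\frac{2}{K}\sum_{k=1}^K\sum_y\sum_{j\in S_k^y(N_y)}
\frac{\widehat{\psi}_{N,k}(y)\,\widehat{\p}_N^y\,
\ind\{f_{N,k}(X^j)\ne y\}}{\sharp S_k^y(N_y)}.
\end{equation}
The next statement is Theorem~1 of \cite{BK}, except that we also allow
$U=\varnothing$.

\begin{Th}\label{main}
Let $a\in(0,1)$, let $f\colon\mathbb{X}\to\{-1,1\}$ be any function, and
let \eqref{cons} hold. Suppose that $U\subset\mathbb{X}$ satisfies
\begin{equation}\label{conv}
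f_{N,k}(x)\to f(x)\;\;\text{a.s.},\;\;N\to\infty,
\qquad x\in U,\;\;k=1,\ldots,K,
\end{equation}
and put $\mathbb{X}_y:=\{x\in\mathbb{X}\setminus U\colon f(x)=y\}$. Then
$\widehat{Err}_K\to Err(f)$ a.s.\ as $N\to\infty$ if and only if
\begin{equation}\label{crit}
D_N:=\sum_{k=1}^K\sum_y\sum_{x\in\mathbb{X}_y}
y\,\ind\{f_{N,k}(x)=-y\}L(x)\to0\;\;\text{a.s.},\;\;N\to\infty.
\end{equation}
\end{Th}

{\it Proof}. For $y,z\in\{-1,1\}$ we have $|y-z|=2\,\ind\{z\ne y\}=1-yz$.
Grouping the terms of $Err(f)$ and of \eqref{est} by the value $x$ of
the factors therefore gives
\begin{align*}
Err(f)&=\sum_{x,y}J(x,y)\bigl(1-yf(x)\bigr),\\
\widehat{Err}_K&=\frac1K\sum_{k=1}^K\sum_{x,y}
\widehat{\psi}_{N,k}(y)\,\widehat{\p}_N^y\,\nu_k^y(x,N_y)
\bigl(1-yf_{N,k}(x)\bigr).
\end{align*}
By \eqref{cons} and Lemma~\ref{freq}, the coefficient
$\widehat{\psi}_{N,k}(y)\widehat{\p}_N^y\nu_k^y(x,N_y)$ tends to
$J(x,y)$ a.s. The number of terms is fixed and
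$0\leqslant1-yf_{N,k}(x)\leqslant2$, so replacing each coefficient by
its limit changes the sum by $o(1)$ a.s. Subtracting $Err(f)$ and using
$\sum_y yJ(x,y)=L(x)$, we obtain
\begin{equation}\label{diff}
\widehat{Err}_K-Err(f)=\frac1K\sum_{k=1}^K\sum_x
\bigl(f(x)-f_{N,k}(x)\bigr)L(x)+o(1)\;\;\text{a.s.}
\end{equation}
The terms with $x\in U$ tend to zero a.s.\ by \eqref{conv}. Every other
$x$ lies in exactly one $\mathbb{X}_y$, and there
$f(x)-f_{N,k}(x)=2y\,\ind\{f_{N,k}(x)=-y\}$. Thus
$$
\widehat{Err}_K-Err(f)=\frac2K\,D_N+o(1)\;\;\text{a.s.},
$$
which proves both implications. $\square$

\vskip0.2cm
{\bf Remark 1}. Convergence of the frequencies within the folds also
occurs in \cite{BK}, just before formula (18) there. It is derived from
the independence of the selected observations and the strong law for
arrays, and is used only outside $U$. Here it follows from \eqref{borel}
by arithmetic and is applied once, to the entire estimate. In
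particular, independence enters our proof only through \eqref{borel}. By
Birkhoff's ergodic theorem, \eqref{borel} holds for every stationary
ergodic sequence $(X^j,Y^j)_{j\in\mathbb{N}}$ whose terms are
distributed as $(X,Y)$. Hence Theorem~\ref{main} is valid for such
sequences too.

\vskip0.2cm
{\bf Remark 2}. The proof explains the form of \eqref{crit}. Write
$Err(f_{N,k})$ for the value of the functional $Err$ at the realized
function $f_{N,k}$. Since $Err(g)=\e\psi(Y)-\sum_xg(x)L(x)$ for every
$g\colon\mathbb{X}\to\{-1,1\}$, relation \eqref{diff} says that
$$
\widehat{Err}_K=\frac1K\sum_{k=1}^KErr(f_{N,k})+o(1)\;\;\text{a.s.}
$$
for any prediction algorithm. The average on the right takes its values
in a fixed finite set. So $\widehat{Err}_K\to Err(f)$ a.s.\ exactly
when, with probability one, this average {\it equals} $Err(f)$ for all
large $N$.

\vskip0.2cm
{\bf Example}. The application to the plug-in algorithm of \cite{BK}
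needs no arrays either. Let $K\geqslant2$ and assume \eqref{cons}. By
Remark~2, $Err$ is minimized by the function $f^*$ equal to $1$ where
$L>0$ and to $-1$ elsewhere. Let $I_{N,k}(x,y)$ be the frequency of $x$
among the observations with response $y$ in the $k$th training sample.
With denominators cleared, the plug-in rule sets $f_{N,k}(x)=1$ if
$$
\sum_y y\,\widehat{\psi}_{N,k}(y)\,\widehat{\p}_N^y\,I_{N,k}(x,y)>0,
$$
and $f_{N,k}(x)=-1$ otherwise. Now $I_{N,k}(x,y)$ is a convex
combination of the $\nu_l^y(x,N_y)$ with $l\ne k$, so the displayed sum
tends to $L(x)$ a.s.\ by \eqref{cons} and Lemma~\ref{freq}. Hence
\eqref{conv} holds for $f=f^*$ and $U=\{x\colon L(x)\ne0\}$. For this
$U$ every term of $D_N$ vanishes, and Theorem~\ref{main} gives
$\widehat{Err}_K\to Err(f^*)$ a.s. $\square$

\begin{thebibliography}{9}

\bibitem{Bulin} A.V.Bulinski. To the foundation of the dimensionality
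reduction method for explanatory variables. {\it Zap. Nauchn. Sem.
POMI}, {\bf 408}, 84--101 (2012).

\bibitem{B} A.Bulinski. Central limit theorem related to MDR-method.
arXiv:1301.6609 (2013).

\bibitem{B24} A.Bulinski. Forward selection of relevant factors by means
of MDR-EFE method. {\it Mathematics}, {\bf 12}(6), 831 (2024).

\bibitem{BK} A.Bulinski, A.Kozhevin. Modification of the MDR-EFE method
for stratified samples. arXiv:1606.06763 (2016). Journal version: New
version of the MDR method for stratified samples. {\it Statistics,
Optimization and Information Computing}, {\bf 5}(1), 1--18 (2017).

\bibitem{BulRak} A.Bulinski, A.Rakitko. MDR method for nonbinary
response variable. {\it J. Multivariate Anal.}, {\bf 135}, 25--42
(2015).

\bibitem{DGL} L.Devroye, L.Gy\"orfi, G.Lugosi. {\it A Probabilistic
Theory of Pattern Recognition}. Springer, New York (1996).

\bibitem{Mises} R.~von Mises. {\it Probability, Statistics and Truth},
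2nd English ed. Allen and Unwin, London (1957).

\bibitem{Ritchie} M.D.Ritchie et al. Multifactor-dimensionality
reduction reveals high-order interactions among estrogen-metabolism
genes in sporadic breast cancer. {\it Am. J. Hum. Genet.}, {\bf 69}(1),
138--147 (2001).

\end{thebibliography}

\end{document}
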